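\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amssymb,mathtools,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{enumitem}
\setlist{leftmargin=5.5mm,topsep=2pt,itemsep=2pt}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\cls}{\mathsf{cls}}
\newcommand{\lab}{\mathrm{lab}}
\newcommand{\emb}{\mathrm{emb}}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\AGG}{\textup{\textsc{agg}}}
\newcommand{\COM}{\textup{\textsc{com}}}
\newcommand{\down}{{\downarrow}}
\newcommand{\multiset}[1]{\{\!\!\{#1\}\!\!\}}
\newcommand{\GML}{\textup{GML}}
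\newcommand{\HE}{\textup{HE-GNN}}
\newcommand{\HES}{\textup{HES-GNN}}
\newcommand{\tdash}{\textup{-}}

\title{A Short Proof of the Logical Characterization of\\
Hierarchical Ego Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Soeteman and ten Cate:
\emph{Hierarchical Ego Graph Neural Networks} (HE-GNNs) of nesting depth $d$
separate the same pointed graphs as graded hybrid logic with $d$ nested
binders. The original proof compiles sentences into networks and, over graphs
of bounded degree, networks into sentences. We replace both constructions by
one induction with two cases. Once modalities are counted separately at each
binder level, the set of sentences true at a node obeys the recursion that
defines an HE-GNN. The argument matches networks and sentences layer by layer,
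and it also covers the model with subgraph restrictions.
\end{abstract}

\section{Introduction}

Message-passing graph neural networks (GNNs) are commonly compared by their
separating power, that is, by the pairs of nodes they can tell apart. Ordinary
GNNs separate the same pairs as color refinement~\cite{morris,xu} and as graded
modal logic~\cite{barcelo}. The \emph{Hierarchical Ego GNNs} (HE-GNNs) of
Soeteman and ten Cate~\cite{stc} separate more. To embed a node, such a network
marks it and calls a second network on the marked graph. That network may mark
a node in turn, and so on down to a nesting depth $d$. The main theorem
of~\cite{stc} identifies the separating power at depth $d$ with that of graded
hybrid logic with $d$ nested binders.

In this note, we prove that theorem without compiling either formalism into the
other. An HE-GNN is a list of ordinary GNNs, one for each nesting level, and we
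call the list of their layer counts its \emph{shape}. The same list can be read
as a budget of modalities for each binder level of a sentence. The true
sentences within this budget determine the output of every network of that
shape. If the functions in the network are injective, then each step of the
argument is reversible, which gives the other direction. Our contributions are
the following:
\begin{itemize}
\item We derive the characterization (Theorem~\ref{thm:main}), for every depth
and over all finite graphs, from one lemma. The whole proof is
Appendix~\ref{app:main}. It assumes no earlier result on GNNs or modal logic.
\item The lemma is sharper than the theorem. It accounts for the number of
layers at every level, and it shows that a single network attains the full
separating power of each shape.
\item We recover the rest of what the original argument gives: the version with
subgraph restrictions, definability over graphs of bounded degree, and the
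sufficiency of Sum aggregation with ReLU networks.
\end{itemize}

\paragraph{Related work}
The models, the logics and the two theorems below are from~\cite{stc}, and we
know of no proof of these theorems other than the one given there. Kuusisto and
Lutz~\cite{survey} survey the area, including HE-GNNs. Logical
characterizations of GNNs usually evaluate subformulas in separate coordinates,
following Barcel\'o et al.~\cite{barcelo}, and obtain the converse from
formulas that define finitely many types. See Cuenca Grau et al.~\cite{grau},
and Luo and Virtema~\cite{luo}, who turn this method into a general theorem for
GNNs that aggregate over templates.

Without binders, our argument consists of known ideas. The use of injective
aggregation and combination functions is due to Xu et al.~\cite{xu}. Isolating
one of finitely many neighbor types by a conjunction is the argument of
Hennessy and Milner~\cite{hm}; see de Rijke~\cite{rijke} for graded modalities.
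Hella et al.~\cite{hella} matched communication rounds with modal depth. The
closest precedent for our lemma is due to Ahvonen, Heiman and
Kuusisto~\cite[Lemma~3.3]{ahk}, who prove its depth-$0$ analogue for message
passing automata by one induction on rounds. What we add is the count of
modalities per binder level, which lets such an induction pass through node
individualization.

\section{Background and notation}

We write $\mathcal{M}(X)$ for the set of finite multisets over $X$, and
$\oplus$ for concatenation of vectors.

\paragraph{Graphs}
Let $P$ be a finite, nonempty, ordered set of labels. A \emph{$P$-graph}
$G=(V,E,\lab)$ is a finite simple undirected graph with a map
$\lab:V\to 2^P$. The set of neighbors of $v$ is $N(v)$, and
$\emb_G(v)\in\{0,1\}^{|P|}$ is the indicator vector of $\lab(v)$. A
\emph{pointed graph} $(G,v)$ is a graph with a chosen node. Let $P^+$ be $P$
followed by one new label $q$. By \emph{marking} $v$ we turn $G$ into the
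$P^+$-graph $G[v]$, in which $q$ holds at $v$ and nowhere else.

\paragraph{Graph neural networks}
A \emph{layer} consists of functions $\AGG:\mathcal{M}(\R^D)\to\R^D$ and
$\COM:\R^{2D}\to\R^{D'}$, where $D,D'\geq1$. It turns an embedding
$f:V\to\R^D$ into the embedding
\begin{equation}\label{eq:layer}
v\mapsto\COM\bigl(f(v)\oplus\AGG\multiset{f(u)\mid u\in N(v)}\bigr).
\end{equation}
A \emph{GNN} is a nonempty sequence of layers with matching dimensions. As
in~\cite{stc}, the functions $\AGG$ and $\COM$ are arbitrary unless a statement
restricts them.

\paragraph{Separating power}
A \emph{node classifier} is an isomorphism-invariant map from pointed
$P$-graphs to $\{0,1\}$. For a set $K$ of node classifiers, $\rho(K)$ is the
set of pairs of pointed graphs to which every member of $K$ gives equal values.

\section{Hierarchical Ego GNNs}\label{sec:he}

In this section, we recall the model and the logic of~\cite{stc}, and state the
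characterization together with the lemma from which we derive it.

\paragraph{Hierarchical Ego GNNs}
An HE-GNN $\calA$ over $P$ assigns a vector $\calA(G,v)$ to each pointed
$P$-graph.
\begin{itemize}
\item At nesting depth $0$, $\calA$ is a GNN, which is run on $\emb_G$.
\item At nesting depth $d>0$, $\calA$ is a pair $(\calB,\calC)$. Here $\calB$
is an HE-GNN over $P^+$ of depth $d-1$, and $\calC$ is a GNN, which is run on
the embedding
\begin{equation}\label{eq:ego}
v\mapsto\emb_G(v)\oplus\calB(G[v],v).
\end{equation}
\end{itemize}
In~\cite{stc} the mark is an extra $0/1$ input coordinate. It is exactly the
coordinate of $q$ in $\emb_{G[v]}$. A network with scalar output defines the
classifier $\cls_\calA$ that accepts $(G,v)$ when $\calA(G,v)>0$. These
classifiers form the set $\HE$, and those of depth $d$ form $\HE\tdash d$.

\paragraph{Graded hybrid logic}
Formulas over $P$ are built by the grammar
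\[
\phi::=\top\mid p\mid x\mid\neg\phi\mid\phi\land\phi\mid
\Diamond^{\geq k}\phi\mid\down x.\phi,
\]
where $p\in P$, $k\in\mathbb{N}$, and $x$ is a variable. A \emph{sentence} has
no free variables. Labels and Boolean connectives have their usual meaning. The
\emph{diamond} $\Diamond^{\geq k}\phi$ holds at $v$ when $\phi$ holds at $k$ or
more neighbors of $v$, and $\Diamond$ abbreviates $\Diamond^{\geq1}$. The
\emph{binder} turns its variable into a label of the current node:
\begin{equation}\label{eq:binder}
G,v\models\down x.\psi\quad\text{iff}\quad G[v],v\models\psi[q/x].
\end{equation}
Here $\psi[q/x]$ is the sentence over $P^+$ obtained by writing $q$ for the
free occurrences of $x$. A sentence $\phi$ defines the classifier $\cls_\phi$
that returns its truth value. We write $\GML(\down)$ for all sentences and
$\GML(\down^d)$ for those with at most $d$ nested binders, and we use the same
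names for their classifiers.

\begin{restatable}{theorem}{thmMain}\label{thm:main}
\textup{(\cite[Theorem~3.4]{stc})}
For every $d\geq0$ we have $\rho(\HE\tdash d)=\rho(\GML(\down^d))$.
Consequently, $\rho(\HE)=\rho(\GML(\down))$.
\end{restatable}

\paragraph{Shapes}
Unfolding the definition, an HE-GNN of depth $d$ is a list
$\calC_0,\dots,\calC_d$ of GNNs, where $\calC_i$ runs on graphs that have been
marked $i$ times. Let $s=(\ell_0,\dots,\ell_d)$ be a list of nonnegative
integers.
\begin{itemize}
\item The network \emph{has shape} $s$ if each $\calC_i$ has $\ell_i$ layers.
\item A sentence \emph{fits} $s$ if it has at most $d$ nested binders and, for
each $i$, every branch of its syntax tree has at most $\ell_i$ diamonds that
lie in the scope of exactly $i$ binders.
\end{itemize}
The \emph{$s$-theory} $\Th_s(G,v)$ of a pointed $P$-graph is the set of
sentences over $P$ that fit $s$ and hold at $(G,v)$. A network is
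\emph{injective} if all its functions $\AGG$ and $\COM$ are injective.

\begin{example}
The sentence $\Diamond^{\geq2}\down x.\Diamond\Diamond\Diamond x$ says that at
least two neighbors lie on triangles. It fits $(1,3)$, but not $(2,2)$.
\end{example}

For the sake of the induction, the next lemma also admits $\ell_i=0$. A GNN
with no layers returns its input.

\begin{restatable}{lemma}{lemShape}\label{lem:shape}
Let $\calA$ be an HE-GNN of shape $s$. If $\Th_s(G,v)=\Th_s(G',v')$, then
$\calA(G,v)=\calA(G',v')$. If $\calA$ is injective, the converse holds as well.
\end{restatable}

The proof, in Appendix~\ref{app:main}, removes the last operation that $\calA$
performs. That operation is either \eqref{eq:layer} or \eqref{eq:ego}, and in
both cases $\Th_s$ decomposes in the same way. Theorem~\ref{thm:main} follows
because every sentence fits some shape, and every shape has an injective
network.

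\paragraph{Translations}
The proof in~\cite{stc} also yields the following two facts. We do not need
them for Theorem~\ref{thm:main}, but we give short proofs in
Appendix~\ref{app:translations} so that nothing is lost.

\begin{restatable}{proposition}{propDegree}\label{prop:degree}
Let $\calA$ be an HE-GNN of depth $d$ and let $\Delta\geq0$. On pointed graphs
of degree at most $\Delta$, $\calA$ takes finitely many values, and for each
value some $\GML(\down^d)$-sentence holds exactly where that value is taken.
\end{restatable}

\begin{restatable}{proposition}{propRelu}\label{prop:relu}
Each $\phi\in\GML(\down^d)$ satisfies $\cls_\phi=\cls_\calA$ for some HE-GNN
$\calA$ of depth $d$ in which every $\AGG$ is Sum and every $\COM$ is a
feed-forward ReLU network.
\end{restatable}

In particular, Theorem~\ref{thm:main} remains true if only such networks are
allowed.

\section{Hierarchical Ego GNNs with subgraph restriction}\label{sec:hes}

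Lemma~\ref{lem:shape} uses nothing about $G[v]$ except that the same graph
occurs in \eqref{eq:ego} and \eqref{eq:binder}. It therefore applies when
marking a node also discards the distant part of the graph. For $r\geq1$, let
$G^r_v$ be the subgraph induced by the nodes at distance at most $r$ from $v$.

\paragraph{Hierarchical Ego Subgraph-GNNs}
An HES-GNN is defined like an HE-GNN, except that each nesting step carries a
radius $r$ and uses $G^r_v[v]$ in place of $G[v]$ in~\eqref{eq:ego}. The
resulting classifiers form the set $\HES$. Those with all radii equal to $r$
form $\HES\tdash r$, and those that also have depth $d$ form
$\HES\tdash(d,r)$.

\paragraph{Graded hybrid subgraph logic}
The restricted binder $\down_{W^r}x$ is interpreted by \eqref{eq:binder} with
$G^r_v[v]$ in place of $G[v]$. In $\GML(\down_W)$ all binders are restricted.
In $\GML(\down_{W^r})$ they all have radius $r$, and in $\GML(\down^d_{W^r})$
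at most $d$ of them are nested.

\begin{restatable}{theorem}{thmSub}\label{thm:sub}
\textup{(\cite[Theorem~4.1]{stc})}
\begin{enumerate}
\item $\rho(\HES)=\rho(\GML(\down_W))=\rho(\GML(\down))=\rho(\HE)$.
\item For all $d\geq0$ and $r\geq1$ we have
$\rho(\HES\tdash(d,r))=\rho(\GML(\down^d_{W^r}))$. Consequently,
$\rho(\HES\tdash r)=\rho(\GML(\down_{W^r}))$.
\end{enumerate}
\end{restatable}

The second item has the same proof as Theorem~\ref{thm:main}. The first also
needs a comparison of the two logics, which we take from~\cite{stc} and prove
in Appendix~\ref{app:sub} for completeness.

\section{Comparison with the original proof}

In~\cite{stc}, Theorem~\ref{thm:main} rests on seven auxiliary statements, six
of them proved by induction. Lemma~\ref{lem:shape} replaces all seven, for the
following reasons.
\begin{itemize}
\item \emph{Sentences to networks} (Proposition~2.3 and Theorem~B.5 there). No
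subformula has to be evaluated. One injective network serves every sentence
that fits its shape, and only the final readout depends on the sentence.
\item \emph{Parallel composition and a normal form for variables} (Lemma~B.3,
Corollary~B.4 and Proposition~B.2). These serve to merge the networks for
different binder subformulas into the single inner network that the model
permits. An injective inner network already determines all such subformulas, so
there is nothing to merge.
\item \emph{Networks to sentences} (Proposition~2.4 and Theorem~B.6). These
bound the degree in order to list all possible embeddings and define each by a
sentence. We compare only two pointed graphs at a time, so it is enough that
two nodes have finitely many neighbors.
\end{itemize}
In exchange, we need the definition of shapes and the fact that finite lists of
reals can be coded by single reals.

\section{Limitations and directions for further research}

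\textbf{Choice of functions.}
The injective networks in our proof are discontinuous and serve only as a proof
device. Proposition~\ref{prop:relu} replaces them by standard networks of the
same depth, but it may add layers. This cannot always be avoided. Take two
unlabeled nodes with two neighbors each, labeled $\{p,p'\}$ and $\emptyset$ for
the first node and $\{p\}$ and $\{p'\}$ for the second. The sentence
$\Diamond(p\land p')$ fits $(1)$ and separates them, while a single Sum layer
does not. For ordinary GNNs, Bravo et al.~\cite{bravo} match color refinement
using scalar features and analytic activations. We have not pursued an analogue
for HE-GNNs.

\medskip\noindent
\textbf{Scope.}
We treat only the logical characterizations of~\cite{stc}, and not its results
on strict hierarchies, Individualization-Refinement or homomorphism counts.
Shapes may help to quantify how many layers those results require.

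\clearpage
\appendix

\section{Proofs for section~\ref{sec:he}}

\subsection{The characterization}\label{app:main}

For functions $f,g$ on pointed $P$-graphs, write $f\succeq g$ if $f$
\emph{determines} $g$, meaning that equal values of $f$ imply equal values of
$g$. Equivalently, $g=h\circ f$ for some function $h$. Write $f\approx g$ if
each determines the other. We use one observation:
\begin{itemize}[leftmargin=9mm]
\item[$(*)$] Among finitely many distinct $s$-theories $T_1,\dots,T_m$, each
$T_i$ contains a sentence that lies in no other $T_j$.
\end{itemize}
Indeed, the sentences that fit $s$ are closed under $\neg$ and $\land$. So
$T_i\setminus T_j$ is nonempty for $j\neq i$, and we can take the conjunction
of one sentence from each of these sets (or $\top$ if $m=1$).

\lemShape*

\begin{proof}[Proof of Lemma~\ref{lem:shape}]
Let $s=(\ell_0,\dots,\ell_d)$. We show that $\Th_s\succeq\calA$, and that
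$\Th_s\approx\calA$ if $\calA$ is injective. The induction is on
$d+\ell_0+\dots+\ell_d$, for all $P$ at once. Every sentence is a Boolean
combination of \emph{constituents} of the forms $\top$, $p$,
$\Diamond^{\geq k}\phi$ and $\down x.\psi$, and it fits $s$ iff its
constituents do. For $s=(0)$ only $\top$ and labels can occur, so
$\Th_s(G,v)\approx\lab(v)\approx\emb_G(v)=\calA(G,v)$. Two cases remain.

\medskip\noindent
\emph{Marking: $\ell_0=0$ and $d>0$.}
Here $\calA$ outputs the vector~\eqref{eq:ego}, and $\calB$ has shape
$t=(\ell_1,\dots,\ell_d)$. No constituent $\Diamond^{\geq k}\phi$ fits $s$. A
constituent $\down x.\psi$ fits $s$ iff $\psi[q/x]$ fits $t$, and every
sentence over $P^+$ has the form $\psi[q/x]$ for an unused variable $x$. By
\eqref{eq:binder} and the induction hypothesis,
\begin{equation}\label{eq:case1}
\Th_s(G,v)
\;\approx\;\bigl(\lab(v),\,\Th_t(G[v],v)\bigr)
\;\succeq\;\bigl(\lab(v),\,\calB(G[v],v)\bigr)
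\;\approx\;\calA(G,v).
\end{equation}

\medskip\noindent
\emph{Message passing: $\ell_0>0$.}
Let $\calA'$ be $\calA$ without the last layer of $\calC_0$. It has shape
$t=(\ell_0-1,\ell_1,\dots,\ell_d)$. We claim that
\begin{equation}\label{eq:case2}
\begin{aligned}
\Th_s(G,v)
&\;\approx\;\bigl(\Th_t(G,v),\,\multiset{\Th_t(G,u)\mid u\in N(v)}\bigr)\\
&\;\succeq\;\bigl(\calA'(G,v),\,\multiset{\calA'(G,u)\mid u\in N(v)}\bigr)
\;\succeq\;\calA(G,v).
\end{aligned}
\end{equation}
The second step is the induction hypothesis, applied at $v$ and at each
neighbor. The third step is~\eqref{eq:layer}. For the first, note that
$\Diamond^{\geq k}\phi$ fits $s$ iff $\phi$ fits $t$, while any other
constituent fits $s$ iff it fits $t$. So $\Th_s(G,v)$ carries the same
information as $\Th_t(G,v)$ together with the number of neighbors satisfying
$\phi$, for each $\phi$ that fits $t$. The multiset of $t$-theories of the
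neighbors determines these numbers. Conversely, suppose that $(G,v)$ and
$(G',v')$ have the same numbers, and apply $(*)$ to the $t$-theories that occur
at neighbors of $v$ or $v'$. The multiplicity of each such theory is the number
of neighbors satisfying its sentence, so the two multisets are equal.

\medskip
If $\calA$ is injective, then so is $\calB$ or $\calA'$, respectively. The
induction hypothesis then turns the middle steps of \eqref{eq:case1} and
\eqref{eq:case2} into $\approx$. Injectivity of $\AGG$ and $\COM$ does the same
for the last step of~\eqref{eq:case2}.
\end{proof}

\thmMain*

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Two pointed graphs that agree on $\GML(\down^d)$ have the same $s$-theory for
every $s=(\ell_0,\dots,\ell_d)$. By Lemma~\ref{lem:shape}, no network of depth
$d$ separates them.

Conversely, any $\phi\in\GML(\down^d)$ fits $s=(\ell,\dots,\ell)$, with $d+1$
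entries, for some $\ell\geq1$. For $D\geq1$, the sets $\mathcal{M}(\R^D)$,
$\R^D$ and $\R$ have the same cardinality. So there is an injective network
$\calA$ of shape $s$ in which every layer has scalar output. By
Lemma~\ref{lem:shape}, $\calA\succeq\Th_s\succeq\cls_\phi$, so
$\cls_\phi=h\circ\calA$ for some $h:\R\to\{0,1\}$. Composing the last $\COM$ of
$\calC_0$ with $h$ gives a network of depth $d$ whose classifier is
$\cls_\phi$.

The second claim follows by intersecting over all $d$.
\end{proof}

\subsection{The translations}\label{app:translations}

\propDegree*

\begin{proof}[Proof of Proposition~\ref{prop:degree}]
Let $s$ be the shape of $\calA$. Only finitely many $s$-theories occur in
graphs of degree at most $\Delta$. This follows by induction from the first
steps of \eqref{eq:case1} and \eqref{eq:case2}, since marking does not raise
degrees and a finite set has finitely many multisets of size at most $\Delta$.
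By Lemma~\ref{lem:shape}, each of these theories fixes the value of $\calA$. By
$(*)$, each is singled out by a sentence that fits $s$. To define a value, take
the disjunction of the sentences of the theories that yield it.
\end{proof}

\propRelu*

\begin{proof}[Proof of Proposition~\ref{prop:relu}]
We use the arithmetic gates of~\cite{barcelo,stc}, and we postpone binders in
the way a modal tableau postpones boxes. We show that for every $P$ and every
nonempty list of $\GML(\down^d)$-sentences over $P$, some depth-$d$ network of
the required kind outputs their $0/1$ truth values. The induction is on $d$,
and then on the total length of the sentences.

Suppose that some entry is $\neg\psi$, $\psi\land\chi$ or
$\Diamond^{\geq k}\psi$. Replace it by its immediate subformulas, and take a
network for the new list. Append one layer that copies the other entries and
restores the replaced one as
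\[
1-a,\qquad\relu(a+b-1),\qquad\text{or}\qquad\relu(1-\relu(k-c)),
\]
respectively. Here $a$ and $b$ are the coordinates of $\psi$ and $\chi$ at the
node, and $c$ is the sum of the coordinate of $\psi$ over its neighbors.

Otherwise, every entry is $\top$, a label, or a sentence $\down x_j.\psi_j$.
The last kind does not occur if $d=0$. If $d>0$, let $\calB$ be a network over
$P^+$ of depth $d-1$ for the list consisting of $\top$ and all the
$\psi_j[q/x_j]$. By~\eqref{eq:binder}, each required value is now the constant
$1$ or a coordinate of~\eqref{eq:ego} (of $\emb_G$ if $d=0$). A single layer
outputs these values.
\end{proof}

\section{Proofs for section~\ref{sec:hes}}\label{app:sub}

\thmSub*

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
Let a shape also specify radii $r_1,\dots,r_d$. A network of this shape uses
radius $r_i$ for its $i$-th marking. In a sentence that fits it, a binder in
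the scope of exactly $i-1$ other binders must have radius $r_i$. The proof of
Lemma~\ref{lem:shape} applies with one change: in the marking case, $G[v]$
becomes $G^{r_1}_v[v]$, and $t$ carries the radii $r_2,\dots,r_d$. With all
radii equal to $r$, the proof of Theorem~\ref{thm:main} then gives item~2.

For item~1, by Theorem~\ref{thm:main} it suffices to show that
\[
\rho(\GML(\down))\subseteq\rho(\GML(\down_W))\subseteq\rho(\HES)
\subseteq\rho(\GML(\down)).
\]
The middle inclusion is the lemma for arbitrary radii. The other two are
argued as in~\cite{stc}.

For the first inclusion, we eliminate restricted binders. Rename the bound
variables apart, and choose a subformula $\down_{W^r}x.\psi$ such that $\psi$
has no restricted binder. Put
$\beta=x\lor\Diamond x\lor\dots\lor\Diamond\cdots\Diamond x$, with $r$ diamonds
in the last disjunct. Since edges are undirected, $\beta$ holds exactly within
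distance $r$ of the node named by $x$. Obtain $\psi'$ from $\psi$ by replacing,
recursively, each $\Diamond^{\geq k}\chi$ with
$\Diamond^{\geq k}(\beta\land\chi')$. Read free variables as labels. By
induction on subformulas, at any node of the ball, $\chi$ holds in the ball iff
$\chi'$ holds in the whole graph. This is because the guarded diamonds count
exactly the neighbors inside the ball, and marking a node of the ball commutes
with restricting to it. So $\down_{W^r}x.\psi$ is equivalent to
$\down x.\psi'$ on all graphs. Repeating this removes every restricted binder.

For the last inclusion, let $\phi\in\GML(\down)$ separate two pointed graphs
with at most $n$ nodes each. In such graphs, a ball of radius $n$ is a
connected component, and the truth of a sentence at a node depends only on its
component. So $\phi$ still separates the two when all its binders are given
radius $n$. By item~2, an HES-GNN separates them.
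\end{proof}

The proofs of Propositions~\ref{prop:degree} and~\ref{prop:relu} also apply,
with $G^r_v[v]$ in place of $G[v]$, to HES-GNNs of depth $d$ and radius $r$ and
the logic $\GML(\down^d_{W^r})$.

\end{document}
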